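\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\cA{{\cal A}}\def\cG{{\cal G}}\def\cL{{\cal L}}\def\cN{{\cal N}}
\def\qed{~~\hbox{\vrule width 3.5pt depth 1pt height 6.5pt}}

\title{The growth factor of partial pivoting on Gaussian matrices has a limit law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let Gaussian elimination with partial pivoting be applied, in exact
arithmetic, to an $n\times n$ matrix of independent real standard normal
entries. Trefethen has shown that the corner entry $u_{nn}$ of the
factor $U$ is rarely larger than $n^{1/2+o(1)}$, and Urschel has shown
the same for the growth factor $\rho$. Here we prove that both
quantities obey limit laws. The distribution of $u_{nn}/\sqrt n$
converges, at an algebraic rate, to a scale mixture of normal
distributions, and $\rho\,\sqrt{(\log n)/n}$ converges in distribution to
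a finite, positive, nonconstant random variable. Neither limit is found
in closed form. The proofs rest on the fact that the elimination forgets
its past: whatever the dimension of the Gaussian matrix, the trailing
$m\times m$ block of its factor $L$ is within total variation distance
$O(m^{-\alpha})$ of the factor $L$ of an $m\times m$ Gaussian matrix,
where $\alpha>0$ is an absolute constant.
\end{abstract}

\begin{keywords}
Gaussian elimination, partial pivoting, growth factor, limit law
\end{keywords}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{LIMIT LAWS FOR PARTIAL PIVOTING}{LIMIT LAWS FOR PARTIAL PIVOTING}

\section{Introduction}

Since Wilkinson's work of 1961~\cite{wil}, the stability of Gaussian
elimination with partial pivoting (GE) has been a question about one
number, the growth factor $\rho$. In the worst case $\rho=2^{n-1}$. For
matrices with independent standard normal entries, however, experiments
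show values of about $n^{1/2}$ or less~\cite{dm,tb,ts}.

Theorems have been slow to follow. Sankar proved a bound
$n^{O(\log n)}$~\cite{san}, and Huang and Tikhomirov a bound
$n^{O(1)}$~\cite{ht}. The right exponent appeared in October 2026.
Trefethen~\cite{tre} showed that for all $\epsilon,M>0$,
\begin{equation}
\Pr\bigl(|u_{nn}|>n^{1/2+\epsilon}\bigr)<n^{-M}
\label{tref}
\end{equation}
when $n$ is large. At the same time Urschel~\cite{urs} showed that
$\rho\le n^{1/2}\exp(C_M\sqrt{\log n}\,)$ with probability at least
$1-n^{-M}$, which settled Trefethen's conjecture, and deduced that
$\log\rho/\log n\to1/2$ in probability.\footnote{Spielman and
Yu~\cite{sy} then gave a lower bound for the far tail: growth
$n^{1/2+\epsilon}$ has probability at least
$\exp(-O(\epsilon^2\log^3n))$.}

These results leave a factor $n^{o(1)}$ undetermined, and they do not
say whether histograms of $u_{nn}$ or $\rho$ approach any definite
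shape. Urschel found the limiting distribution for elimination {\em
without\/} pivoting. For partial pivoting he reports experiments in
which the density of $\rho/\sqrt n$ slowly narrows, and he leaves open
whether this ratio tends to a constant.

We prove that for Gaussian matrices, in exact arithmetic,
\[
\frac{u_{nn}}{\sqrt n}\qquad\hbox{and}\qquad\frac{\rho}{\sqrt{n/\log n}}
\]
both converge in distribution to nonconstant limits (Theorems 2 and 4).
Thus $\rho/\sqrt n$ does tend to a constant, namely zero, but the
relative fluctuations of $\rho$ never die out. Pivots away from the end
behave differently, for $|u_{kk}|/\sqrt{k+2\log n}\to1$ in probability
whenever $n-k\to\infty$ (Theorem 3). All of these are statements about
typical matrices. They sharpen the scale in \cite{tre} and \cite{urs} to
an exact one, but do not contain the $n^{-M}$ tail bounds of those papers.

The source of the limit laws is Theorem 1, which compares eliminations
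of different dimensions. It says that when many rows remain, GE proceeds
almost exactly as if it had been started afresh on a Gaussian matrix,
apart from a triangular factor that has no effect on the pivoting.

Several ingredients are borrowed. The description of the unused rows as
Gaussian vectors confined to a polytope is that of Huang and
Tikhomirov~\cite{ht}, following Sankar~\cite{san}. The freshness of the
unused columns is exploited in \cite{sy,tre,urs}. The product formula
(\ref{prod}) is a relative of one for random triangular
matrices~\cite{vt}. The second moment method for mixtures is a standard
tool of statistics~\cite{is}, and its combination with matching of
low-order Hermite coefficients is familiar from~\cite{dks}.

\section{Problem setting and the definition of the ``active matrix''}

Throughout, $A_n$ is an $n\times n$ matrix of independent $N(0,1)$
entries. GE factors a nonsingular matrix $B$ as $PB=LU$, and we write
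$L=L(B)$. Ties and rank deficiencies have probability zero and will be
ignored.

\medskip

{\em Definition.} The {\em active matrix\/} $S_m(B)$ is the $m\times m$
Schur complement that GE has produced from $B$ when $m$ rows and columns
remain, with these rows listed in their original order. The {\em growth
factor\/} is
\begin{equation}
\rho=\frac{\max_{m,i,j}|S_m(B)_{ij}|}{\max_{i,j}|b_{ij}|}.
\label{rho}
\end{equation}

\medskip

The rows of $U$ are the pivot rows of the active matrices. Many authors
keep only these rows in the numerator of (\ref{rho}), and we shall treat
that variant too.

Let $T_{[m]}$ denote the trailing $m\times m$ block of a matrix $T$. If
$T$ is upper-triangular and nonsingular, then GE makes the same choices
for $BT$ as for $B$, and
\begin{equation}
L(BT)=L(B),\qquad S_m(BT)=S_m(B)\,T_{[m]}.
\label{tri}
\end{equation}
Also $L(B)_{[n]}=L(S_n(B))$ and $S_m(B)=S_m(S_n(B))$ for $m\le n$.

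There are two ways to look at a random matrix during elimination. The
first is by columns. The first $n-m$ steps are decided by the first
$n-m$ columns of $A_n$. Given these, {\em the columns of $S_m(A_n)$ are
independent, identically distributed, centered Gaussian vectors.}

The second is by rows. Let $p_1,p_2,\dots\in\R^N$ be the rows of $A_N$ in
the order in which they are chosen as pivots, and let $P_{ik}$ be the
$i\times k$ matrix formed by the first $k$ entries of $p_1,\dots,p_i$.
Regard $\R^k$ as the span of the coordinate vectors $e_1,\dots,e_k$ of
$\R^N$. For $k\ge i\ge0$, let $\cN_{ik}\subseteq\R^k$ be the null space of
$P_{ik}$ and $\Pi_{ik}$ the orthogonal projector onto it. If $g$ is the
last column of $P_{i,k+1}$ and $^+$ denotes the pseudoinverse, put
\begin{equation}
R_{i,k+1}=\bigl(1+\|P_{ik}^+g\|^2\bigr)^{1/2},\qquad
w_{i,k+1}=\frac{e_{k+1}-P_{ik}^+g}{R_{i,k+1}}.
\label{wdef}
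\end{equation}
Here $g$ is a standard Gaussian vector independent of the first $k$
columns of $A_N$. The vectors $w_{i,i+1},\dots,w_{ik}$ are an orthonormal
basis of $\cN_{ik}$. Finally, define
\[
v_i=w_{i-1,i},\qquad t_i=|p_i\cdot v_i|,\qquad
K_i=\{x\in\R^N:\ |x\cdot v_j|\le t_j\hbox{ for all }j\le i\}.
\]
After $i-1$ steps, an unused row $x$ has acquired the entry
$R_{i-1,i}\,x\cdot v_i$ in column $i$. Hence $|u_{ii}|=R_{i-1,i}\,t_i$, and
all that the choice of $p_1,\dots,p_i$ reveals about the other rows is
that they lie in $K_i$. Let $\gamma$ be the standard Gaussian measure and
$\gamma_i=\gamma(K_i)$. Given $p_1,\dots,p_i$, {\em the unused rows are
independent, with density $F_i=1_{K_i}/\gamma_i$ with respect
to~$\gamma$.}

We shall need two facts about Hermite expansions~\cite[Chaps.~4 and 5]{jan}.
Let $f_{(k)}$ be the component of degree $k$ of $f\in L^2(\gamma)$. For
jointly Gaussian vectors $x,x'$, each standard, with
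$\E\,xx'^T=\Gamma$, write $\langle f,g\rangle_\Gamma=\E f(x)g(x')$. The first
fact is that components of different degrees are orthogonal for this
pairing, and that if $f$ and $g$ depend only on orthogonal projections
$\Pi x$ and $\Pi'x$, then
\begin{equation}
|\langle f_{(k)},g_{(k)}\rangle_\Gamma|\le
\|\Pi\,\Gamma\,\Pi'\|^k\,\|f_{(k)}\|\,\|g_{(k)}\|.
\label{mehler}
\end{equation}
The second is hypercontractivity: for the indicator function $f$ of a set,
\begin{equation}
\sum_k\theta^k\|f_{(k)}\|^2\le\Bigl(\int f\,d\gamma\Bigr)^{2/(1+\theta)},
\qquad0\le\theta\le1.
\label{hyper}
\end{equation}
Put $\psi(t)=\Pr(|Z|>t)$ for $Z\sim N(0,1)$. For jointly Gaussian
standard normal variables with correlation $\eta$, the two facts give
\begin{equation}
\Pr(|Z|>t,\ |Z'|>t)\le\psi(t)^{2/(1+|\eta|)}.
\label{pair}
\end{equation}

Dimensions are assumed sufficiently large, and $C$ and $c$ are positive
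constants that may change from line to line. Norms are Euclidean,
spectral or $L^2$ norms unless marked otherwise. We put
\[
\lambda=\log N,\qquad d_{ik}=k-i+\lambda,
\]
and $x\lesssim y$ means $x\le\lambda^Cy$. Total variation distance is
written $d_{\rm TV}$.

\section{First theorem: a fresh start for the elimination}

What matters in the next theorem is that the error does not depend on $N$.

\medskip

{\em {\bf Theorem 1.} There is an absolute constant $\alpha>0$ with the
following property. Let $n$ be sufficiently large, $N\ge n$, and
$b=b(n)=\lceil n^{1-\alpha}\rceil$. There is a random upper-triangular
matrix $T$ of order $n-b$ with positive diagonal, independent of $A_n$,
such that
\begin{equation}
d_{\rm TV}\Bigl(\bigl(L(A_N)_{[n]},\,S_{n-b}(A_N)\bigr),\
\bigl(L(A_n),\,S_{n-b}(A_n)\,T\bigr)\Bigr)\le Cn^{-\alpha}.
\label{restart}
\end{equation}
Moreover:

{\rm(T1)} With probability at least $1-n^{-10}$, for every $m\le n-b$, all
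columns of\/ $T_{[m]}$ have squared norm at most
$(1+Cn^{-\alpha})(N-m)/(n-m)$, and the square of its first diagonal entry
is at least $(1-Cn^{-\alpha})(N-m)/(n-m)$.

{\rm(T2)} Distinct entries of a column of\/ $T$ are orthogonal in $L^2$, and
each off-diagonal entry of\/ $T_{[m]}$ has second moment at most
$CN(n-m)^{-2}e^{Cn/(n-m)}$.}

\medskip

{\em Proof.} We take $\alpha=\delta/200$, where $\delta\in(0,1)$ is the
absolute constant of Lemma~3 of the Appendix. Most of the work is to
treat a single block of $r$ steps,
\begin{equation}
N=n+r,\qquad1\le r\le n^{1-8\alpha},
\label{block}
\end{equation}
with error $n^{-9\alpha}$. About $n^{8\alpha}$ such blocks double the
dimension, so these errors can be summed.

\smallskip

{\em Step $1$: random signs.} Condition on $p_1,\dots,p_r$, and let $X$ be
the $n\times N$ matrix of unused rows. Write $P_{rN}=[P_{rr}\ \,Y]$ and
$V=[w_{r,r+1},\dots,w_{rN}]$. The last $n$ rows of $V$ form an
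upper-triangular matrix with positive diagonal. If $R$ is its inverse, then
\begin{equation}
VR=\begin{bmatrix}-P_{rr}^{-1}Y\\ I\end{bmatrix},\qquad S_n(A_N)=XVR.
\label{VR}
\end{equation}
Let $D$ be an independent $n\times n$ diagonal matrix whose first $b$
diagonal entries are independent random signs and whose others are $1$.
Put $G=XVD$. Then $S_n(A_N)=G\,DR$, and (\ref{tri}) gives
\begin{equation}
L(A_N)_{[n]}=L(G),\qquad S_{n-b}(A_N)=S_{n-b}(G)\,R_{[n-b]}.
\label{viaG}
\end{equation}
The right-hand sides involve $D$ only through $G$. So we need only the
distribution of $G$, averaged over $D$.

For $f\in L^2(\gamma)$ and a standard Gaussian vector $x$, define
\[
f^D(z)=\E\,[f(x)\mid DV^Tx=z],\qquad
\cL f(z_1,\dots,z_n)=\E_D\prod_{i=1}^nf^D(z_i).
\]
If the rows of $X$ are independent with density $f$, then $G$ has density
$\cL f$ with respect to the distribution of $A_n$. A product of two
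independent copies of $D$ is distributed like $D$, and therefore
\[
\langle\cL f,\cL g\rangle=\E_D\,\langle f,g\rangle_\Gamma^{\,n},
\qquad\Gamma=VDV^T.
\]
For an even density $f$, write
$\langle f,f\rangle_\Gamma=1+a_2(f)+a_4(f)$, where $a_2$ comes from degree
$2$ and $a_4$ from all degrees ${\ge}\,4$. Pairing $1+f_{(2)}$ with either
$f$ or itself gives $1+a_2$, so
\begin{equation}
\|\cL f-\cL(1+f_{(2)})\|^2=\E_D\bigl[(1+a_2+a_4)^n-(1+a_2)^n\bigr].
\label{second}
\end{equation}

\smallskip

{\em Step $2$: only degree $2$ matters.} For $j,l\le r$ put
$\eta_{jl}=v_j^T\Gamma v_l$. This is the correlation between a face of the
polytope $K_r$ and a face of its randomly reflected copy. Call $d_{jr}$
the {\em age\/} of the index $j$. Let $H_1$ be the greatest age occurring
in a pair with $|\eta_{jl}|>n^{-6\alpha}$, and $H_2$ the greatest age
occurring in a pair with $|\eta_{jl}|>1-\delta$, each being $0$ if there
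is no such pair. Put $H=n^{-26\alpha}H_1$.

The Appendix supplies three estimates. Lemma 2 gives an event $\cG$,
determined by $p_1,\dots,p_r$ and of probability at least $1-N^{-19}$, on
which
\begin{equation}
(\gamma_{j-1}/\gamma_r)^n\le e^{100\,d_{jr}}\qquad(1\le j\le r).
\label{ratio}
\end{equation}
Lemma 3 says that, with the pivot rows and $D$ both random,
\begin{equation}
\Pr(\cG,\ H\ge x)\le e^{-x}\quad(x\ge1),\qquad
\E\,[e^{400H_2};\ \cG,\ H_2>0]\le N^{-6}.
\label{ages}
\end{equation}
Lemma 4 says that on $\cG$, for $0\le i\le r$,
\begin{align}
\|(F_i)_{(2)}\|^2&\lesssim r/n^2,\label{deg2}\\
n\,|a_4(F_i)|&\le n^{-19\alpha}(1+H)\quad
\hbox{if $|\eta_{jl}|\le1-\delta$ for all $j,l\le i$}.\label{deg4}
\end{align}
In particular $n|a_2(F_i)|\le1$.

Apply (\ref{second}) to $f=F_r$ and integrate over $\cG$. When $H_2=0$, the
quantity in brackets is at most $n|a_4|\,e^{1+n|a_4|}$, and by
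(\ref{ages}) and (\ref{deg4}) this contributes $O(n^{-19\alpha})$. When
$H_2>0$, let $j$ be the index of age $H_2$ and discard the constraints
$j,\dots,r$. The hypothesis of (\ref{deg4}) holds for $i=j-1$, so the
quantity in brackets is at most
\[
\langle F_r,F_r\rangle_\Gamma^{\,n}\le
(\gamma_{j-1}/\gamma_r)^{2n}\langle F_{j-1},F_{j-1}\rangle_\Gamma^{\,n}
\le\exp\bigl(200H_2+1+n^{-19\alpha}(1+H)\bigr).
\]
By (\ref{ages}) and the Cauchy--Schwarz inequality this contributes
$O(N^{-3})$. Thus
\begin{equation}
\E\,\bigl[\,\|\cL F_r-\cL(1+(F_r)_{(2)})\|^2;\ \cG\,\bigr]\le Cn^{-19\alpha}.
\label{close}
\end{equation}

\smallskip

{\em Step $3$: degree $2$ does not affect the pivoting.} Let $I+\Delta$ be
the covariance matrix of an unused row. Then
$(F_r)_{(2)}=(x^T\Delta x-{\rm tr}\,\Delta)/2$, whose squared norm is
$\|\Delta\|_F^2/2$, so $\|\Delta\|_F^2\lesssim r/n^2$ on $\cG$. Let
$\tilde F$ be the density of $N(0,I+\Delta)$ with respect to $\gamma$. It
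has the same component of degree $2$ as $F_r$, and
\[
\|\tilde F\|^2=\det(I-\Delta^2)^{-1/2}
=1+\tfrac12\|\Delta\|_F^2+O(\|\Delta\|_F^4).
\]
Hence $|a_4(\tilde F)|\le C\|\Delta\|_F^4\le n^{-2}$, and (\ref{second}) is
$O(1/n)$ for $f=\tilde F$. Together with (\ref{close}), this shows that
if on $\cG$ we give the rows of $X$ the distribution $N(0,I+\Delta)$, and
off $\cG$ the distribution $N(0,I)$, then the joint distribution of
$(p_1,\dots,p_r,G)$ changes by at most $n^{-9\alpha}$ in total variation.

Let $\tilde R$ be the upper-triangular Cholesky factor,
$\tilde R^T\tilde R=I+V^T\Delta V$, with $\tilde R=I$ off $\cG$. After the
change we have $XV=G_0\tilde R$, where $G_0$ is a standard Gaussian matrix
independent of the pivot rows and of $D$. So is $A_n=G_0D$, and
$G=A_n\,D\tilde RD$. By (\ref{tri}), the right-hand sides of (\ref{viaG})
have become
\begin{equation}
L(A_n)\quad\hbox{and}\quad S_{n-b}(A_n)\,T,\qquad T=(\tilde RR)_{[n-b]}.
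\label{Tdef}
\end{equation}
This $T$ is a function of the pivot rows and so is independent of $A_n$.
We have proved (\ref{restart}) for one block, with error $n^{-9\alpha}$.

\smallskip

{\em Step $4$: many blocks.} For general $N$, put $n_0=n$ and
$n_{l+1}=n_l+r_l$, where $r_l=\min\{\lfloor n_l^{1-8\alpha}\rfloor,N-n_l\}$,
until $N$ is reached. An interval $[x,2x)$ contains $O(x^{8\alpha})$ of the
$n_l$, so $\sum n_l^{-9\alpha}\le Cn^{-\alpha}$. Since $n-b(n)$ is
nondecreasing, the triangle inequality gives (\ref{restart}) with
\[
T=T^{(0)}_{[n-b]}\,T^{(1)}_{[n-b]}\cdots,
\]
where the $T^{(l)}$ are independent factors of the form (\ref{Tdef}).

Fix $m$ and put $d_l=n_l-m$, so that $\prod(1+r_l/d_l)=(N-m)/(n-m)$. A
column of $T_{[m]}$ is obtained by applying the factors in turn to a
coordinate vector, and each factor is independent of the vector on which
it acts. Diagonal entries simply multiply. Thus (T1) follows from parts
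(a) and (b) of Lemma~5 and a union bound.

By Lemma 5(d), the distribution of each factor, and hence of $T$, is
unchanged by conjugation with diagonal sign matrices. Distinct entries of
a row or column are therefore orthogonal in $L^2$, and the matrix of
second moments of the entries of $T_{[m]}$ is the product of the
corresponding matrices for the factors. By Lemma 5(a) and (c), the $l$th
of these is entrywise at most
\[
(1+r_l/d_l)(1+n_l^{-9\alpha})(I+x_l{\bf 1}{\bf 1}^T),\qquad x_l=Cr_l/d_l^2.
\]
The off-diagonal entries of $\prod(I+x_l{\bf 1}{\bf 1}^T)$ equal
$(\prod(1+mx_l)-1)/m\le xe^{mx}$, where $x=\sum x_l\le C/(n-m)$. This
gives (T2).\qed

\section{Second theorem: a limit law for the final entry of \boldmath$U$}

The corner entry is the case $m=1$ of Theorem 1.

\medskip

{\em {\bf Theorem 2.} Let GE be applied to $A_n$. There is a random
variable $\zeta=\sigma Z$, where $0<\sigma<\infty$ almost surely and
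$Z\sim N(0,1)$ is independent of $\sigma$, such that
\[
\sup_x\,\bigl|\Pr(u_{nn}\le x\sqrt n\,)-\Pr(\zeta\le x)\bigr|\le Cn^{-\alpha}.
\]}

{\em Proof.} Let $\Phi_n$ be the distribution function of $u_{nn}/\sqrt n$.
By the column description in section 2, $u_{nn}/\sqrt n=\sigma_nZ$ with
$\sigma_n>0$ independent of $Z$. Hence $\Phi_n$ is continuous, and since
$xe^{-x^2/2}$ is bounded, $|\Phi_n(x(1+\epsilon))-\Phi_n(x)|\le C|\epsilon|$
for all $x$ and all $|\epsilon|\le1/2$.

By Theorem 1, the corner entry for $A_N$ can be coupled with that for
$A_n$ so that their ratio is $(1+O(n^{-\alpha}))\sqrt{N/n}$ with
probability $1-O(n^{-\alpha})$. Consequently
$\sup_x|\Phi_N(x)-\Phi_n(x)|\le Cn^{-\alpha}$ for all $N\ge n$, and the
$\Phi_n$ converge uniformly, at this rate, to a continuous distribution
function. The variables $\log|\sigma_nZ|$ are then tight, and so are the
variables $\log\sigma_n$. We may take for $\sigma$ any subsequential
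limit of the $\sigma_n$.\qed

\medskip

Because the rate is algebraic, Trefethen's bound passes to the limit.
Taking $n=\lceil x^M\rceil$ in (\ref{tref}) and Theorem 2 gives
$\Pr(|\zeta|>x)=O(x^{-\alpha M})$ for every $M$, so $\zeta$ has finite
moments of all orders.

\section{Third theorem: \boldmath$\sqrt{k+2\log n}$ for the earlier pivots}

To leading order, a pivot is random only if it is one of the last few.

\medskip

{\em {\bf Theorem 3.} Let GE be applied to $A_N$, and let $k=k(N)\ge1$
satisfy $N-k\to\infty$. Then $|u_{kk}|/\sqrt{k+2\log N}\to1$ in
probability.}

\medskip

{\em Proof.} For $k\le h(N)=\lfloor N/\log^{10}N\rfloor$ this is Lemma 1(e).
For larger $k$, put $m=N-k+1$, $d=\lfloor m^{1-\alpha/2}\rfloor$ and
$n=m+d$. When $m$ is large, we have $n\le N$ and $b(n)\le d<h(n)$. By
Theorem 1, we may replace $u_{kk}$ by pivot number $d+1$ of $A_n$ times
the first diagonal entry of $T_{[m]}$. By Lemma 1(e) and (T1), the square
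of this product is asymptotic in probability to
\[
(d+1+2\log n)\,\frac{N-m}{d}\ \sim\ k\ \sim\ k+2\log N.\qed
\]

\section{Fourth theorem: a limit law for the growth factor \boldmath$\rho$}

The growth factor takes more thought, since the largest entry need not
arise near the end. We shall not have to locate it. It is enough to show
that its normalized size is tight and, in distribution, nearly increasing
with the dimension.

\medskip

{\em {\bf Theorem 4.} Let GE be applied to $A_n$, and let $M_n\sqrt n$ be
the numerator of\/ $(\ref{rho})$. There is a random variable $M_\infty$,
with $1\le M_\infty<\infty$ almost surely and $\Pr(M_\infty>x)>0$ for
every $x$, such that
\[
M_n\to M_\infty\qquad\hbox{and}\qquad
\rho\,\sqrt{\frac{\log n}{n}}\to\frac{M_\infty}{2}
\]
in distribution. The same is true, possibly with a different $M_\infty$,
if the numerator is restricted to the entries of\/ $U$.}

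\medskip

{\em Proof.} The argument applies to both numerators. Since
$\max|a_{ij}|/\sqrt{\log n}\to2$ in probability, it is enough to consider
$M_n$.

\smallskip

{\em Step $1$: tightness.} We claim that if $N\ge m_0$ and $m_0$ is large,
then with probability at least $1-Cm_0^{-\alpha/2}$,
\begin{equation}
\max_{i,j}|S_m(A_N)_{ij}|\le C\sqrt{N-m+\log N}
\qquad\hbox{for all }m_0\le m\le N.
\label{upper}
\end{equation}
For $N-m<h(N)$ this is Lemma 1(d). Next fix $n\le N$ and consider the $m$
with $b(n)\le n-m<h(n)$. At a cost $Cn^{-\alpha}$ in probability, we may
replace all these $S_m(A_N)$ at once by $S_m(A_n)T_{[m]}$. If $x$ is a
column of $T_{[m]}$, then given $x$, the vector $S_m(A_n)x$ is distributed
as $\|x\|$ times a column of $S_m(A_n)$. By Lemma 1(d), (T1), and a union
bound over $m$ and the columns, all the entries are at most
$C\sqrt{n-m}\,\sqrt{(N-m)/(n-m)}$, except with probability $O(n^{-10})$.

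Apply this with $n=N$, and then repeatedly with $n$ replaced by
$n-\lfloor h(n)/2\rfloor$, for as long as $n\ge m_0$. The ranges of $m$
overlap and cover all remaining cases, and the failure probabilities sum
to $O(m_0^{-\alpha}\log^{10}m_0)$. This proves (\ref{upper}). A step of GE
can at most double the largest entry, so (\ref{upper}) implies
$M_N\le C2^{m_0}$. Hence the $M_N$ are tight.

\smallskip

{\em Step $2$: a large entry for $A_n$ gives one for $A_N$.} Fix $x>0$, and
then $\epsilon>0$ small enough in terms of $x$. We show that
\begin{equation}
\Pr\bigl(M_N\ge(1-\epsilon)x\bigr)\ge\Pr(M_n>x)-o(1)
\label{mono}
\end{equation}
as $n\to\infty$, uniformly for $N\ge n$.

Let the entry that defines $M_n$ be entry $z_j$ of a row $z$ of
$S_m(A_n)$. By (\ref{upper}), applied to $A_n$, the probability that
$M_n>x$ and $m>(1-\epsilon)n$ tends to zero. We may also assume that
\begin{equation}
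\|z\|^2\le4nz_j^2/\log n.
\label{peak}
\end{equation}
If $m\le\sqrt n$, this holds because $z_j$ is the largest entry of $z$. If
$m>\sqrt n$, recall that every row of $S_m(A_n)$ is a scalar multiple of a
standard Gaussian $m$-vector $g$. We have $\|g\|^2\le2m$ and
$\max g_i^2\ge\log m$ except with probability $O(\exp(-m^{1/3}))$, and a
union bound over $m$ and the rows gives (\ref{peak}).

Now use Theorem 1. The corresponding entry of $S_m(A_n)T_{[m]}$, which
lies in the pivot row if $z$ is the pivot row, is
\[
z_j\,(T_{[m]})_{jj}+\sum_{i<j}z_i\,(T_{[m]})_{ij}.
\]
Every diagonal entry of $T$ is the first diagonal entry of a trailing
block, so by (T1) the first term has modulus at least
$(1-Cn^{-\alpha})|z_j|\sqrt{N/n}$ with probability $1-o(1)$. Since $T$ is
independent of $A_n$, (T2) and (\ref{peak}) show that the sum has
conditional second moment at most
\[
C_\epsilon\,\frac{N}{n^2}\,\|z\|^2\le
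\frac{4C_\epsilon}{\log n}\cdot\frac Nn\,z_j^2.
\]
Chebyshev's inequality now gives (\ref{mono}).

\smallskip

{\em Step $3$: convergence.} Let $M$ and $M'$ be limits in distribution
along two subsequences. In (\ref{mono}), let $N\to\infty$ along the
second, then $n\to\infty$ along the first, and then $\epsilon\to0$. We get
$\Pr(M'\ge x)\ge\Pr(M>x)$ for every $x>0$. The roles of $M$ and $M'$ can be
exchanged, so their distributions agree. With tightness, this proves
convergence to a finite limit $M_\infty$. Theorem 3, applied to pivot
number $n-\lfloor\sqrt n\rfloor$, gives $M_\infty\ge1$. Finally
$M_n\ge|u_{nn}|/\sqrt n$, and the limit $\zeta$ in Theorem 2 is
unbounded.\qed

\section{Discussion}

Trefethen and Schreiber~\cite{ts} observed that the entries of the
active matrix look normally distributed through most of the elimination,
and they built a statistical model on this observation. For Gaussian
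initial matrices, Theorem 1 gives it a precise form. The unused rows are
not Gaussian, since each has lost every contest for the pivot so far.
But once the orientation of the polytope that records these losses has
been averaged out, little is left of it except a covariance matrix, and a
common covariance of the rows is just what partial pivoting cannot see.

Several questions remain. We have no formula for the distribution of
$\zeta$ or $M_\infty$, and we do not know whether the resemblance to a
Gumbel distribution noted in \cite{urs} survives in the limit. Our
exponent $\alpha$ is very small and Theorem 4 comes with no rate, so
nothing is claimed about dimensions of practical size. The proofs also
make essential use of normal entries and do not address rounding errors.

\section*{Appendix}

We use the following standard facts without further comment. A
$\chi^2_k$ variable is within $2\sqrt{kx}+2x$ of $k$ except with
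probability $2e^{-x}$. For a fixed matrix $B$ and a standard Gaussian
vector $g$, $\|Bg\|\le\|B\|_F+x\|B\|$ except with probability $e^{-x^2/2}$.
The singular values of an $r\times d$ standard Gaussian matrix $W$,
$r\le d$, are within $\sqrt r+x$ of $\sqrt d$ except with probability
$2e^{-x^2/2}$~\cite{ds}. If $g$ is independent of $W$, then
$g^T(WW^T)^{-1}g$ is a ratio $\chi^2_r/\chi^2_{d-r+1}$ of independent
variables~\cite{mui}, and
$\E\,{\rm tr}\,(WW^T)^{-2}\le Cr/d^2$ for $d\ge2r+6$~\cite{ros}.

Define $t_*$ by $\psi(t_*)=\lambda^2/N$, so that
$\lambda\le t_*^2\le2\lambda$, and let $h=h(N)=\lfloor N/\lambda^{10}\rfloor$.
The first lemma describes the first $h$ steps of GE applied to $A_N$. It
does not involve $\alpha$.

\medskip

{\em {\bf Lemma 1.} With probability at least $1-N^{-30}$, we have
$t_1,\dots,t_h\ge t_*$ and, for all $i\le h$,

{\rm(a)} $\|\Pi_{ik}v_j\|^2\le\min\{Cd_{ik}/d_{jk},\ 1-c\,d_{ji}/d_{jk}\}$
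for $1\le j\le i\le k\le N$;

{\rm(b)} $c\,d_{0k}/d_{ik}\le R_{ik}^2\le Cd_{0k}/d_{ik}$ for $0\le i<k\le N$;

{\rm(c)} $\|P_{ik}^+\|_F^2\le Cd_{0k}/d_{ik}$ and
$\|P_{ik}^+\|^2\le Cd_{0k}/d_{ik}^2$ for $1\le i\le k<N$;

{\rm(d)} the entries of $S_{N-i}(A_N)$ have modulus at most
$C\sqrt{i+\lambda}$ for $0\le i<h$.

\noindent In addition,

{\rm(e)} $u_{kk}^2/(k+2\lambda)\to1$ in probability for every sequence
$k=k(N)\le h$.}

\medskip

A special case of (a), which we use often, is
\begin{equation}
(v_j\cdot v_i)^2=\|\Pi_{i-1,i}v_j\|^2\le\min\{C\lambda/d_{ji},\ 1-c\},
\qquad j<i.
\label{corr}
\end{equation}

{\em Proof.} Put $\varepsilon=\lambda^{-4}$. Call step $i\le h$ {\em
regular\/} if
\[
\gamma_{i-1}\ge1-\varepsilon,\qquad
\gamma\bigl(\{|x\cdot v_i|>t_*\}\setminus K_{i-1}\bigr)\le\varepsilon/N.
\]
This is decided by $p_1,\dots,p_{i-1}$. Let $\cA_i$ be the event that
steps $1,\dots,i$ are regular and $t_1,\dots,t_i\ge t_*$. It depends only
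on the first $i$ columns. We say that a statement holds {\em nearly
always on\/} $\cA_i$ if the probability that $\cA_i$ occurs and the
statement fails is $O(N^{-50})$.

\smallskip

{\em The distribution of a pivot row.} Given the earlier pivot rows, the
density of $p_i$ with respect to $\gamma$, at a point $x$ with
$|x\cdot v_i|=t$, is
\[
\frac{N-i+1}{\gamma_{i-1}}\,1_{K_{i-1}}(x)
\left(1-\frac{\gamma(K_{i-1}\cap\{y:|y\cdot v_i|>t\})}{\gamma_{i-1}}
\right)^{N-i}.
\]
At a regular step this is at most $2N$. For $t\ge t_*$ it is at most
\[
\frac N{1-\varepsilon}\,e^{-(N-i)(\psi(t)-\varepsilon/N)}
\le(1+4\varepsilon)\,Ne^{-N\psi(t)},
\]
and the conditional probability that $t_i<t_*$ is at most
$e^{-\lambda^2/2}$. Let $\mu$ be the probability measure with density
proportional to $e^{-N\psi(t)}1_{t\ge t_*}$. Under $\mu$, the component of
$x$ orthogonal to $v_i$ is standard Gaussian and independent of
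$x\cdot v_i$, and $N\psi(t)$ is a standard exponential variable
conditioned to be at most $\lambda^2$. In particular
$\E_\mu(t^2-2\lambda)^2\le C\log^2\lambda$. We have shown that at a regular
step the conditional law of $p_i$ is at most $(1+4\varepsilon)\mu$ on
$\{t\ge t_*\}$, and is within $5\varepsilon$ of $\mu$ in total variation.

Put $s_{lk}=\|\Pi_{l-1,k}\,p_l\|^2$ for $l\le k$. The density bound $2N$
shows that $|s_{lk}-d_{lk}|\le C\sqrt{\lambda d_{lk}}$ nearly always on
$\cA_l$. Also $s_{lk}\ge t_l^2\ge\lambda$ on $\cA_l$. So for a suitable
constant $C_0$, nearly always on $\cA_l$,
\begin{equation}
s_{lk}^-\le s_{lk}\le s_{lk}^+,\qquad
s_{lk}^\pm=d_{lk}\bigl(1+C_0\sqrt{\lambda/d_{lk}}\,\bigr)^{\pm1}.
\label{sbound}
\end{equation}
The numbers $s_{lk}^\pm$ are comparable to $d_{lk}$, and since
$\sum_l\lambda^{1/2}d_{lk}^{-3/2}=O(1)$,
\begin{equation}
\sum_{l=j}^i1/s_{lk}^\pm=\log(d_{jk}/d_{ik})+O(1).
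\label{harm}
\end{equation}

\smallskip

{\em Decay of projections.} Let $x=v_j$, or let $j=1$ and $x=e_k$. For
$j\le l\le i$, let $x_l$ be the unit vector along $\Pi_{l-1,k}x$ (or $v_l$,
if this projection vanishes), and put $\beta_l=(p_l\cdot x_l)^2$. Then
\[
\|\Pi_{ik}x\|^2=\prod_{l=j}^i(1-\beta_l/s_{lk})
\le\exp\Bigl(-\sum_{l=j}^i\beta_l/s_{lk}\Bigr).
\]
Under $\mu$ we have $\beta_l=(t\cos\phi+Z\sin\phi)^2$ in distribution, where
$\phi$ is the angle between $x_l$ and $v_l$. For fixed $t\ge1$ and
$\theta>0$,
\[
\E\,e^{-\theta(t\cos\phi+Z\sin\phi)^2}
=\frac{\exp\bigl(-\theta t^2\cos^2\phi/(1+2\theta\sin^2\phi)\bigr)}
{(1+2\theta\sin^2\phi)^{1/2}}\le(1+2\theta)^{-1/2}.
\]
Moreover $\E_\mu\beta_l^2\le C\lambda^2$. By the Cauchy--Schwarz
inequality, passing from $\mu$ to the true law lowers the mean of
$1-e^{-\theta\beta_l}$ by at most
$C\theta\lambda\sqrt\varepsilon=C\theta/\lambda$. At a regular step,
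therefore,
\begin{equation}
\E\,[e^{-\theta\beta_l}\mid p_1,\dots,p_{l-1}]
\le\exp(-\theta+2\theta^2+C\theta/\lambda).
\label{laplace}
\end{equation}
Use this successively with $\theta_l=\lambda/s_{lk}^+$. Both
$\sum\theta_l^2$ and $\sum\theta_l/\lambda$ are $O(\lambda)$, so Markov's
inequality gives $\sum\beta_l/s_{lk}^+\ge\sum1/s_{lk}^+-C$ nearly always on
$\cA_i$. By (\ref{sbound}) and (\ref{harm}), we get
$\|\Pi_{ik}x\|^2\le Cd_{ik}/d_{jk}$. This is the first bound in (a) and,
since $\|\Pi_{ik}e_k\|=1/R_{ik}$, the lower bound in (b).

With $\theta=1/4$ instead, (\ref{laplace}) gives
$\sum\beta_l\ge(i-j)/3-200\lambda$ nearly always on $\cA_i$. For $x=v_j$ we
also have $\beta_j=t_j^2\ge\lambda$, and so $\sum\beta_l\ge c\,d_{ji}$. As
$s_{lk}\le Cd_{jk}$, the second bound in (a) follows.

\smallskip

{\em All steps are regular.} Outside an event of probability
$O(N^{-47})$, each of the statements above holds whenever its event
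$\cA_i$ occurs, and no regular step has $t_i<t_*$. Suppose then that
$\cA_{i-1}$ occurs, with $i\le h$. We have
$\gamma_{i-1}\ge1-h\lambda^2/N\ge1-\varepsilon$, and (\ref{corr}) holds for
all $j<i$. Apply (\ref{pair}) to each $j$, separating the cases
$i-j\le\lambda^3$ and $i-j>\lambda^3$. In the second case
$|v_j\cdot v_i|\le C/\lambda$, and so
\[
\gamma\bigl(\{|x\cdot v_i|>t_*\}\setminus K_{i-1}\bigr)
\le\lambda^3(\lambda^2/N)^{1+c}+Ch(\lambda^2/N)^2\le\varepsilon/N.
\]
Thus step $i$ is regular and $\cA_i$ occurs. By induction,
$\Pr(\cA_h)=1-O(N^{-47})$.

\smallskip

{\em Upper bounds.} Let $i\le k<N$ and $\xi_l=p_l\cdot w_{l-1,k+1}$. Since
$s_{l,k+1}=s_{lk}+\xi_l^2$ and $\det P_{ik}P_{ik}^T=\prod_{l\le i}s_{lk}$,
\begin{equation}
R_{i,k+1}^2=\frac{\det P_{i,k+1}P_{i,k+1}^T}{\det P_{ik}P_{ik}^T}
=\prod_{l=1}^i(1+\xi_l^2/s_{lk}).
\label{prod}
\end{equation}
The vector $w_{l-1,k+1}$ is orthogonal to $v_l$, so $\xi_l\sim N(0,1)$ under
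$\mu$. At a regular step, for $0\le\theta\le1/4$, the conditional mean of
$e^{\theta\xi_l^2}1_{t_l\ge t_*}$ is therefore at most
\[
1+(1+4\varepsilon)\bigl((1-2\theta)^{-1/2}-1\bigr)
\le\exp\bigl((1+4\varepsilon)\theta+C\theta^2\bigr).
\]
Take $\kappa=c_0d_{ik}$, with $c_0$ so small that
$\theta_l=\kappa/s_{lk}^-\le1/4$ for all $l\le i$. Let $\cA'$ be the part of
$\cA_i$ on which $s_{lk}\ge s_{lk}^-$ for all $l\le i$. From (\ref{harm}),
(\ref{prod}) and $\sum\theta_l^2\le C\kappa$ we get
\[
\E\,[R_{i,k+1}^{2\kappa};\ \cA']\le(Cd_{0k}/d_{ik})^\kappa.
\]
As $\kappa\ge c_0\lambda$, Markov's inequality gives the upper bound in (b).
The event $\cA'$ depends only on the first $k$ columns, so we may also
average over the vector $g$ of (\ref{wdef}) before applying Markov's
inequality. This gives
\[
\E_g(1+\|P_{ik}^+g\|^2)^\kappa\le(Cd_{0k}/d_{ik})^\kappa
\]
nearly always on $\cA_i$. The left side is at least
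$\|P_{ik}^+\|_F^{2\kappa}$ by Jensen's inequality. It is also at least
$\|P_{ik}^+\|^{2\kappa}\,\E|Z|^{2\kappa}\ge(c\kappa\|P_{ik}^+\|^2)^\kappa$.
This proves (c).

The largest modulus in the first column of $S_{N-i}(A_N)$ is
$R_{i,i+1}t_{i+1}$, where $t_{i+1}^2=s_{i+1,i+1}$. By (b) and
(\ref{sbound}) it is at most $C\sqrt{i+\lambda}$ except with probability
$O(N^{-47})$. The columns are identically distributed, so (d) follows by
a union bound.

\smallskip

{\em Proof of\/ {\rm(e)}.} We have $u_{kk}^2=t_k^2R_{k-1,k}^2$, and
comparison with $\mu$ shows that $t_k^2/(2\lambda)\to1$ in probability.
Use (\ref{prod}) for $R_{k-1,k}$, and put $\bar s_l=k-l+2\lambda$. When
(\ref{sbound}) holds,
\[
\bigl|\log(1+\xi_l^2/s_{l,k-1})-\xi_l^2/\bar s_l\bigr|
\le C\bigl(\xi_l^4+\xi_l^2\,|s_{l,k-1}-\bar s_l|\bigr)/\bar s_l^{\,2}.
\]
Under $\mu$, $s_{l,k-1}=t^2+\chi^2_{k-1-l}$ is independent of $\xi_l$. So the
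integral of the right side over $\cA_l$ is $O(\bar s_l^{\,-3/2})$, and
these errors sum to $O(\lambda^{-1/2})$. At a regular step,
$\xi_l^21_{t_l\ge t_*}$ has conditional mean $1+O(\sqrt\varepsilon)$ and
bounded conditional variance. On $\cA_h$, therefore,
$\sum_{l<k}(\xi_l^2-1)/\bar s_l$ is $O(\lambda\sqrt\varepsilon)$ plus a
martingale of variance $O(1/\lambda)$. Hence
$\log R_{k-1,k}^2-\sum_{l<k}1/\bar s_l\to0$ in probability, and the last
sum is $\log((k+2\lambda)/(2\lambda))+o(1)$.\qed

\medskip

In the remaining lemmas we are in the setting (\ref{block}), with the
notation of section~3. Let $\nu(x)$ be the number of constraints that $x$
violates, that is, the number of $j\le r$ with $|x\cdot v_j|>t_j$.

\medskip

{\em {\bf Lemma 2.} There is an integer $q=q(\alpha)$ such that the
following event $\cG$ has probability at least $1-N^{-19}$: we have
$t_1,\dots,t_r\ge t_*$, parts {\rm(a)--(c)} of Lemma $1$ hold for $i\le r$,
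$(\ref{ratio})$ holds, $\gamma(\nu>q)\le N^{-20}$, and
\begin{equation}
\|P_{rr}\|^2\le Cr\lambda,\qquad
\|x-\Pi_{r,r+b}\,x\|^2\le C\lambda n^{-7\alpha}\|x\|^2
\quad\hbox{for all }x\in\R^r.
\label{tail}
\end{equation}
On $\cG$, $\int\nu^k\,d\gamma\lesssim1$ for each fixed $k$, and the Gram
matrix of any $q$ or fewer of $v_1,\dots,v_r$ has an inverse of norm
$\lesssim1$.}

\medskip

{\em Proof.} Given $p_1,\dots,p_{i-1}$, the ratio $\gamma_i/\gamma_{i-1}$ is
the largest of $N-i+1$ independent uniform variables. So the numbers
$(N-i+1)\log(\gamma_{i-1}/\gamma_i)$ are independent standard exponential
variables, and Chernoff's bound for their sums gives (\ref{ratio}) except
with probability $N^{-30}$.

The bound on $\|P_{rr}\|$ follows from a union bound over the at most
$N^r$ choices of rows. If $W$ consists of the first $b$ columns of $Y$,
then for $x\in\R^r$,
\[
\|x-\Pi_{r,r+b}\,x\|^2=x^TP_{rr}^T(P_{rr}P_{rr}^T+WW^T)^{-1}P_{rr}x.
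\]
The matrix $W$ is standard Gaussian, so its squared singular values
exceed $b/2$, and (\ref{tail}) holds, except with probability $N^{-30}$.

Now assume the bounds of Lemma 1. Call a set of indices {\em separated\/}
if its gaps are at least $\lambda^3$. For a separated set of fixed size
$k$, each sum $\sum\pm x\cdot v_j$ has variance at most $k(1+Ck/\lambda)$,
by (\ref{corr}). If all $k$ constraints are violated, one of these $2^k$
sums exceeds $kt_*$. This has probability $\lesssim N^{-k}$, since
$e^{-t_*^2/2}\lesssim1/N$. The mean number of violated separated $k$-sets
is thus $\lesssim n^{-8\alpha k}$. Splitting the indices into residue
classes modulo $\lceil\lambda^3\rceil$ gives $\int\nu^kd\gamma\lesssim1$.

For nearby indices, let $x$ be a standard Gaussian vector independent of
$A_N$, and let $\hat x$ consist of its first $i$ entries. By (\ref{wdef}),
\[
x\cdot v_{i+1}=Z_{i+1}\,\bigl(1+\|\hat x^TP_{ii}^{-1}\|^2\bigr)^{1/2}/R_{i,i+1},
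\]
where $Z_{i+1}\sim N(0,1)$ is independent of $\hat x$ and the first $i$
columns of $A_N$. The $Z_i$ are therefore independent. By Lemma 1(c),
$\|\hat x^TP_{ii}^{-1}\|^2\le Cd_{0i}/\lambda$ except with probability
$N^{-50}$, and then $|x\cdot v_{i+1}|\le C|Z_{i+1}|$ by Lemma 1(b). A
violation now requires $|Z_{i+1}|\ge c\sqrt\lambda$, which has probability
at most $N^{-c}$. So for a large constant $q_1$, the probability that the
bounds of Lemma 1 hold and some $\lceil\lambda^3\rceil$ consecutive indices
contain $q_1$ violations is at most $N^{-40}$. For a large $q_2$, the same
is true of the existence of a violated separated $q_2$-set. One of these
must occur if $\nu(x)>q=q_1q_2$. By Markov's inequality, the condition
$\gamma(\nu>q)\le N^{-20}$ costs a further probability of at most
$2N^{-20}$.

Finally, consider at most $q$ indices. Put $\ell_0=\lambda$ and
$\ell_{k+1}=\ell_k^{2q+3}$. For some $k<q$, no gap between consecutive
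indices lies in $(\ell_k,\ell_{k+1}]$. With $\ell=\ell_k$, the indices
then fall into clusters of diameter at most $q\ell$, more than
$\ell^{2q+3}$ apart. If $j$ lies in a cluster with last index $j'$, the
later vectors of the cluster lie in $\cN_{jj'}$, and by Lemma 1(a) with
$i=j$ the squared distance of $v_j$ from this space is at least $c/\ell$.
The Gram matrix of a cluster thus has determinant at least $c\ell^{-q}$.
Its eigenvalues are at most $q$, so the smallest is at least $c\ell^{-q}$.
Inner products between different clusters are $O(\ell^{-q-1})$ by
(\ref{corr}). The whole Gram matrix therefore has an inverse of norm
$O(\ell^q)\lesssim1$.\qed

\medskip

{\em {\bf Lemma 3.} There is an absolute constant $\delta\in(0,1)$ such
that $(\ref{ages})$ holds for each fixed $\alpha\in(0,1/200]$ and all
sufficiently large $n$.}

\medskip

{\em Proof.} Fix $j\le l\le r$ and let $u=d_{jr}$, the greater of the two
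ages. Put $y_k=v_j\cdot w_{r,r+k}$ and $y_k'=v_l\cdot w_{r,r+k}$, so that
$\eta_{jl}=\sum_kD_{kk}y_ky_k'$. Fix an integer $1\le k_0\le b$, and let
$Q=\|\Pi_{r,r+k_0}v_j\|^2$ and $Q'=\|\Pi_{r,r+k_0}v_l\|^2$. The terms with
$k\le k_0$ contribute at most $\sqrt{QQ'}$ in modulus. On $\cG$, those with
$k>b$ contribute at most $\frac12n^{-6\alpha}$, by (\ref{tail}). Write the
sum of the others as $\Sigma\sqrt{(1-Q)(1-Q')}$.

Let $k_0<k\le b$ and $P=P_{r,r+k-1}$. By (\ref{wdef}),
$y_k=Z_k\|v_j^TP^+\|/R_{r,r+k}$, where $Z_k\sim N(0,1)$ is determined by
the first $r+k$ columns and independent of the first $r+k-1$. The range of
$P^+$ is orthogonal to $\cN_{r,r+k_0}$, so
$\|v_j^TP^+\|\le\sqrt{1-Q}\,\|P^+\|$. On $\cG$, Lemma 1(b) and (c) now give
\[
|y_k|\le C|Z_k|\sqrt{(1-Q)/k},\qquad\hbox{and likewise}\qquad
|y_k'|\le C|Z_k'|\sqrt{(1-Q')/k}.
\]
Average first over the signs and then over one column at a time, using
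$2|Z_kZ_k'|\le Z_k^2+Z_k'^2$. For $|\theta|\le ck_0$ we obtain
\[
\E\,[e^{\theta\Sigma};\ \cG]\le\E\prod_{k_0<k\le b}\cosh(C\theta Z_kZ_k'/k)
\le\exp(C\theta^2/k_0).
\]
So for $0<\omega\le1$, the event that $\cG$ occurs and $|\Sigma|>\omega$ has
probability at most $2\exp(-c\,\omega^2k_0)$. On the rest of $\cG$, the
Cauchy--Schwarz inequality gives
\begin{equation}
|\eta_{jl}|\le\bigl(Q+\omega^2(1-Q)\bigr)^{1/2}+\tfrac12n^{-6\alpha}.
\label{eta}
\end{equation}

If $u\ge n^{26\alpha}$, take $k_0=\lceil un^{-13\alpha}\rceil$ and
$\omega=\frac14n^{-6\alpha}$. Lemma 1(a) gives $Q\le Cn^{-13\alpha}$, so
(\ref{eta}) is at most $n^{-6\alpha}$. Summing over pairs, we find
$\Pr(\cG,\,H\ge x)\le2n^2\exp(-cxn^\alpha)\le e^{-x}$ for $x\ge1$.

For the second assertion, take $k_0=\lceil\kappa u\rceil$ and $\omega=1/2$,
with the constant $\kappa$ so large that the exceptional probability is
at most $e^{-410u}$. Lemma 1(a) gives $1-Q\ge c/(\kappa+2)$, so (\ref{eta})
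is at most $1-\delta$ for some $\delta>0$. Both $\kappa$ and $\delta$ depend
only on the constants of Lemma 1, and not on $\alpha$. Since
$u\ge\lambda$, the expectation in (\ref{ages}) is at most
$N^2e^{-10\lambda}$.\qed

\medskip

{\em {\bf Lemma 4.} If $\alpha=\delta/200$, then $(\ref{deg2})$ and
$(\ref{deg4})$ hold on $\cG$.}

\medskip

{\em Proof.} Let $J$ and $J'$ range over the nonempty subsets of
$\{1,\dots,i\}$ with at most $q$ elements, and let $g_J$ be the indicator
of the set where all the constraints in $J$ are violated. By Lemma 2 and
the Cauchy--Schwarz inequality, $\int_{\nu>q}\nu^kd\gamma\lesssim N^{-10}$
for fixed $k$. The inclusion-exclusion formula
\[
1_{K_i}\approx1+\sum_J(-1)^{|J|}g_J
\]
is exact where $\nu\le q$ and in error by at most $\nu^q$ elsewhere, so
its error in $L^2$ is $\lesssim N^{-5}$. This is negligible in both
assertions. As $\gamma_i\ge1/2$, it remains to sum the absolute
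contributions of the pairs $(g_J,g_{J'})$.

Put $\pi_J=\int g_J\,d\gamma+N^{-q}$. By (\ref{hyper}), and because
$\sum_{J\ni j}g_J\le g_{\{j\}}\nu^{q-1}$,
\begin{equation}
\sum_k\lambda^{-k}\|(g_J)_{(k)}\|^2\le e^{2q}\pi_J^2,\qquad
\sum_{J\ni j}\pi_J\lesssim1/N.
\label{pi}
\end{equation}
The function $g_J$ depends only on the projection onto the span of the
$v_j$, $j\in J$. By the last assertion of Lemma 2, the norm
$\tau=\|\Pi\,\Gamma\,\Pi'\|$ in (\ref{mehler}) for the pair $(g_J,g_{J'})$
satisfies
\begin{equation}
\tau\lesssim\max_{j\in J,\,l\in J'}|\eta_{jl}|.
\label{tau}
\end{equation}
For any set $\cal I$ of indices, put $\Theta=\sum_{j\in\cal I}v_jv_j^T$.
Since $\|\Gamma\|\le1$, (\ref{corr}) gives
\begin{equation}
\sum_{j,l\in\cal I}\eta_{jl}^2={\rm tr}\,(\Gamma\Theta\Gamma\Theta)
\le\|\Theta\|_F^2=\sum_{j,l\in\cal I}(v_j\cdot v_l)^2\lesssim|{\cal I}|.
\label{frob}
\end{equation}
Combining these three displays, we get
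\begin{equation}
\sum_{J,J'}\tau^2\pi_J\pi_{J'}\lesssim
N^{-2}\sum_{j,l}\eta_{jl}^2\lesssim r/N^2.
\label{sumtau}
\end{equation}
All this holds equally with the identity in place of $\Gamma$, and that
case proves (\ref{deg2}), since $\|(g_J)_{(2)}\|\lesssim\pi_J$.

For (\ref{deg4}), call $(j,l)$ {\em large\/} if $|\eta_{jl}|>n^{-6\alpha}$.
If $J\times J'$ contains no large pair, then $\tau\lesssim n^{-6\alpha}$,
and in particular $\tau\le1/\lambda$. By (\ref{mehler}) and (\ref{pi}), the
degrees ${\ge}\,4$ contribute at most $C(\tau\lambda)^4\pi_J\pi_{J'}$. By
(\ref{sumtau}), these contributions sum to
$\lesssim n^{-12\alpha}r/N^2\le n^{-1-20\alpha}$.

For the other $(J,J')$, subtract degrees $0$ and $2$ from the whole
pairing. The functions are even, so the degrees ${\ge}\,4$ contribute at
most $\langle g_J,g_{J'}\rangle_\Gamma+C\lambda^2\pi_J\pi_{J'}$. Fix a large
pair $(j,l)$ and sum over $J\ni j$ and $J'\ni l$. By (\ref{pair}) and the
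hypothesis $|\eta_{jl}|\le1-\delta$, the result is
\[
\lesssim\E\,\bigl[g_{\{j\}}(x)\,g_{\{l\}}(x')\,\nu(x)^q\nu(x')^q\bigr]+N^{-2}
\lesssim\psi(t_*)^{2/(2-\delta)}+N^{-2}\lesssim N^{-1-\delta/2}.
\]
Both members of a large pair have age at most $H_1$, and at most $H_1$
indices are that young. By (\ref{frob}), the number of large pairs is
$\lesssim n^{12\alpha}H_1=n^{38\alpha}H$. Altogether,
$n|a_4(F_i)|\lesssim n^{-20\alpha}+n^{38\alpha-100\alpha}H$, which implies
(\ref{deg4}).\qed

\medskip

{\em {\bf Lemma 5.} Let $T$ be the factor $(\ref{Tdef})$ for one block, and
let $m\le n-b$ and $d=n-m$.

{\rm(a)} For a fixed unit vector $x$, the bound
$\|T_{[m]}x\|^2\le(1+r/d)(1+n^{-9\alpha})$ holds in expectation, and also
with probability at least $1-n^{-15}$.

{\rm(b)} With probability at least $1-n^{-15}$, the square of the first
diagonal entry of\/ $T_{[m]}$ is at least $(1+r/d)(1-n^{-9\alpha})$.

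{\rm(c)} The off-diagonal entries of\/ $T_{[m]}$ have second moments at
most $Cr/d^2$.

{\rm(d)} Conjugation by a diagonal sign matrix preserves the distribution
of\/ $T$.}

\medskip

{\em Proof.} We first show that
\begin{equation}
\|\tilde R_{[n-b]}-I\|_F\le\sqrt r/n.
\label{chol}
\end{equation}
Off $\cG$ there is nothing to prove. On $\cG$, split $V=[V_1\ V_2]$ after
column $b$. Then $\tilde R_{[n-b]}$ is the Cholesky factor of the Schur
complement $I+\Delta'$, where
\[
\Delta'=V_2^T\bigl(\Delta-\Delta V_1(I+V_1^T\Delta V_1)^{-1}V_1^T\Delta\bigr)V_2.
\]
The matrix $\Delta$ vanishes outside its leading $r\times r$ block, and by
(\ref{tail}) the first $r$ rows of $V_2$ form a matrix of squared norm
$\lesssim n^{-7\alpha}$. Hence $\|\Delta'\|_F\lesssim n^{-7\alpha}\sqrt r/n$.
If the Cholesky factor is $I+B$, then $B+B^T+B^TB=\Delta'$, so
$\sqrt2\,\|B\|_F\le\|\Delta'\|_F+\|B\|_F^2$. By continuity along the
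segment from $I$ to $I+\Delta'$, we get $\|B\|_F\le\|\Delta'\|_F$, and
(\ref{chol}) follows.

Now split the standard Gaussian matrix $Y=[Y_1\ Y_2]$, which is
independent of $P_{rr}$, after column $d$. By (\ref{VR}),
$R^TR=I+Y^T(P_{rr}P_{rr}^T)^{-1}Y$, and taking a Schur complement gives
\begin{equation}
R_{[m]}^TR_{[m]}=I+Y_2^T(P_{rr}P_{rr}^T+Y_1Y_1^T)^{-1}Y_2.
\label{gram}
\end{equation}
Thus $\|R_{[m]}x\|^2$ is at most a variable distributed as
$1+\chi_r^2/\chi_{d-r+1}^2$, whose mean is $1+r/(d-r-1)$. Each $\chi^2$
variable is within $n^{0.6}$ of its mean except with probability
$2\exp(-cn^{0.2})$. Since $r/d\le n^{-7\alpha}$ and $d\ge n^{1-\alpha}$,
part (a) follows from this and (\ref{chol}).

By (\ref{gram}), the square of the first diagonal entry of $R_{[m]}$ is at
least $1+\|Y_2e_1\|^2/(\|P_{rr}\|^2+\|Y_1\|^2)$. Except with probability
$n^{-15}$, the numerator is at least $r-n^{0.6}$ and the denominator at
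most $Cr\lambda+(\sqrt d+\sqrt r+\lambda)^2\le d(1+n^{-3\alpha})$. With
(\ref{chol}), this gives (b).

That diagonal entry is at least $1$, so (\ref{gram}) also shows that the
other entries in the first row of $R_{[m]}$ have second moments at most
$\E\,{\rm tr}\,(Y_1Y_1^T)^{-2}\le Cr/d^2$. The later rows are first rows of
smaller trailing blocks and obey the same bound. The columns of $R_{[m]}$
have mean squared norm at most $2$, so by (\ref{chol}) the entries of
$T_{[m]}-R_{[m]}$ have second moments at most $2r/n^2$. This gives (c).

Finally, changing the signs of columns of $Y$ preserves the distribution
of the pivot rows, the event $\cG$, and the matrix $\Delta$, and it
conjugates $R$ and $\tilde R$ by the corresponding sign matrix. This gives
(d).\qed

\begin{thebibliography}{99}

\bibitem{ds} K. R. Davidson and S. J. Szarek, Local operator theory,
random matrices and Banach spaces, in {\em Handbook of the Geometry of
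Banach Spaces, v.~1}, North-Holland, 2001, pp.~317--366.

\bibitem{dks} I. Diakonikolas, D. M. Kane, and A. Stewart, Statistical
query lower bounds for robust estimation of high-dimensional Gaussians and
Gaussian mixtures, in {\em Proc.\ 58th IEEE Symposium on Foundations of
Computer Science}, 2017, pp.~73--84.

\bibitem{dm} T. A. Driscoll and K. L. Maki, Searching for rare growth
factors using multicanonical Monte Carlo methods, {\em SIAM Review} 49
(2007), 673--692.

\bibitem{ht} H. Huang and K. Tikhomirov, Average-case analysis of the
Gaussian elimination with partial pivoting, {\em Probab.\ Theory Related
Fields} 189 (2024), 501--567.

\bibitem{is} Yu.\ I. Ingster and I. A. Suslina, {\em Nonparametric
Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.

\bibitem{jan} S. Janson, {\em Gaussian Hilbert Spaces}, Cambridge
University Press, 1997.

\bibitem{mui} R. J. Muirhead, {\em Aspects of Multivariate Statistical
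Theory}, Wiley, 1982.

\bibitem{ros} D. von Rosen, Moments for the inverted Wishart distribution,
{\em Scand.\ J. Statist.} 15 (1988), 97--109.

\bibitem{san} A. Sankar, {\em Smoothed Analysis of Gaussian Elimination},
PhD thesis, MIT, 2004.

\bibitem{sy} D. A. Spielman and X. Yu, Large growth happens: Gaussian
elimination with partial pivoting on random matrices, arXiv:2610.08701,
2026.

\bibitem{tre} L. N. Trefethen, Instability of Gaussian elimination is
exponentially rare (proof of partial result), arXiv:2610.04761, 2026.

\bibitem{tb} L. N. Trefethen and D. Bau, III, {\em Numerical Linear
Algebra}, SIAM, 1997.

\bibitem{ts} L. N. Trefethen and R. S. Schreiber, Average-case stability
of Gaussian elimination, {\em SIAM J. Matrix Anal.\ Appl.} 11 (1990),
335--360.

\bibitem{urs} J. Urschel, On the growth factor of random matrices,
arXiv:2610.06785, 2026.

\bibitem{vt} D. Viswanath and L. N. Trefethen, Condition numbers of random
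triangular matrices, {\em SIAM J. Matrix Anal.\ Appl.} 19 (1998), 564--581.

\bibitem{wil} J. H. Wilkinson, Error analysis of direct methods of matrix
inversion, {\em J. ACM} 8 (1961), 281--330.

\end{thebibliography}

\end{document}
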